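# Constrained Mix Sparse Optimization via List Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over vectors that have at most $s$ nonzero entries in at most $S$ groups, obey sign constraints, and are further constrained through $p$ linear forms $Bx$. We give an algorithm, polynomial for fixed $p$, that meets both sparsity budgets and all constraints exactly and comes within a factor $(1+\varepsilon)\kappa$ of the global minimum. Here $\kappa$ is a restricted condition number of the sensing matrix on the kernel of $B$. It need not be small, and $B$ is arbitrary. The factor $\kappa$ is optimal under the Small-Set Expansion Hypothesis, and the exponent $O(p)$ in the running time is optimal under the Exponential Time Hypothesis. As consequences, we obtain constrained recovery without an error floor and a fully polynomial approximation scheme for sparse enhanced indexation with a fixed number of risk factors.

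**Keywords:** Mix sparse structure · Hard thresholding pursuit · Restricted isometry property · Approximation algorithm · Enhanced indexation

## 1 Introduction

Sparse models often come with requirements that cannot be relaxed. A portfolio, for example, may hold only a given number of stocks from a given number of industries, must be fully invested, and must reach a target return. Let $\mathcal G_1,\dots,\mathcal G_N$ be a partition of $[n]$. Let $\|x\|_0$ and $\|x\|_{2,0}$ count the nonzero entries and nonzero groups of $x$, and for positive integers $s,S$ put
$$\mathcal M:=\{x\in\mathbb R^n:\|x\|_0\le s,\ \|x\|_{2,0}\le S\}.$$
Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and a closed convex set $\mathcal C$, Hu, Hu, Yang and Zhang [14] considered
$$\min\ f(x):=\|Ax-b\|^2\quad\text{s.t. }x\in\mathcal M\cap\mathcal C. \tag{1}$$
Their algorithm MixHTP extends hard thresholding pursuit [12]. Its error bound has a term measuring the infeasibility of the true signal on the selected support. This term vanishes for $\mathcal C=\mathbb R^n$ or $\mathbb R^n_+$. Under budget and return constraints, however, the error can stay large as the noise tends to zero (Example 3.1).

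Other guarantees either restrict the constraints or relax the problem. Exact sparse projections are known for the simplex and other symmetric sets [5, 18], and the general theories in [4, 7] assume that a projection is available. Without side constraints, the best $s$-sparse value can be matched with $O(\kappa s)$ entries [3]. For support-preserving sets, a factor $1+\varepsilon$ is attainable with $O(\kappa^2s/\varepsilon^2)$ entries [10]. For ridge-regularized problems with low-rank data, the rounding in [1] exceeds the sparsity budget by about the rank. The scheme in [6] permits small constraint violations. The exact algorithms in [11, 13] require special quadratic objectives and do not handle general side constraints.

In this paper we relax neither the budgets nor the constraints. We consider
$$\min\ f(x)+\phi(Bx)\quad\text{s.t. }x\in\mathcal M\cap\mathcal K, \tag{2}$$
where $\mathcal K:=\{x:x_i\ge0\text{ for }i\in\mathcal I\}$ for some $\mathcal I\subseteq[n]$, $B\in\mathbb R^{p\times n}$, and $\phi:\mathbb R^p\to[0,\infty]$. If $\phi$ is the indicator of a closed convex set $\mathcal D$, this is (1) with $\mathcal C=\{x\in\mathcal K:Bx\in\mathcal D\}$. All polyhedral sets used in [14] have this form with $p\le2$.

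Our main result, Theorem 4.1, replaces the exponentially many supports by a short list. Suppose that $A$ has condition number $\kappa$ on the moderately sparse vectors in $\ker B$. In time $(2n\kappa/\varepsilon)^{O(p+1)}$ we compute a list of supports, each within both budgets, such that every $x\in\mathcal M\cap\mathcal K$ has a substitute $x'\in\mathcal K$ on a listed support with
$$Bx'=Bx\qquad\text{and}\qquad f(x')\le(1+\varepsilon)\kappa f(x).$$
One list thus solves (2) within a factor $(1+\varepsilon)\kappa$ for every $\phi$. We know of no earlier guarantee with exact budgets and a fixed number of arbitrary linear constraints, even for $A=I$.

The proof combines several known tools: rounding of multiobjective problems [20], maximum-volume bases and determinant-doubling exchanges [2], enumeration of a low-dimensional arrangement [11, 13], and greedy support growth [23]. Guessing a few vectors to normalize an instance is also used in experimental design [8]. Two steps are new. The first is a rounding whose error can be removed exactly without changing a sign or a support. The second is a thresholding iteration that runs for all values of $Bx$ at once.

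A set $T\subseteq[n]$ is *admissible* if it has at most $s$ elements and meets at most $S$ groups. We write $\mathbf 1_T$ for its indicator vector and $B_i$ for the $i$-th column of $B$. The *pursuit* on $T$ minimizes $f(x)+\phi(Bx)$ over $x\in\mathcal K$ with $\operatorname{supp}(x)\subseteq T$. We assume that this minimum is attained. Dependent rows of $B$ play no role in forming a list, so we assume $\operatorname{rank}B=p$, and we put $q:=p+1$.

Running times refer to rational data, omit a fixed polynomial in the input length, and count a pursuit as one step. If $\phi$ is a convex quadratic restricted to a polyhedron, a pursuit itself takes polynomial time [17].

Section 2 introduces the isometry assumption. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 gives the application and the lower bounds. Section 6 concludes.

## 2 Restricted Isometry Property

### 2.1 Mix RIP on a subspace

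Let $\mathcal M_t$ be defined like $\mathcal M$, with budgets $(ts,tS)$.

**Definition 2.1.** Let $0<\mu\le L$. The matrix $A$ satisfies the *$t$-MRIP on a subspace $\mathcal V$* if
$$\mu\|v\|^2\le\|Av\|^2\le L\|v\|^2\qquad\text{for all }v\in\mathcal M_t\cap\mathcal V.$$
We write $\kappa:=L/\mu$, and $\Pi$ for the orthogonal projection onto $\mathcal V$.

Either the usual RIP of order $ts$ or the group RIP of order $tS$ implies this property. The analysis in [14] assumes both kinds.

We use the following consequence of Cramer's rule. If a basis of maximum volume is chosen from a finite family of vectors, then every member of the family has coordinates in $[-1,1]$ in that basis.

**Lemma 2.1.** *Suppose that $A$ satisfies the $t$-MRIP on $\mathcal V$, where either $\mathcal V=\mathbb R^n$ and $t\ge1$, or $\mathcal V=\ker B$ and $t\ge q$. Then $\|A\Pi\|_2^2\le qnL$.*

*Proof.* In the first case, every column of $A$ has squared norm at most $L$. In the second, take a maximum-volume column basis $(B_j)_{j\in J}$ and write $B_i=\sum_{j\in J}H_{ji}B_j$. The vectors $c^i:=\mathbf 1_{\{i\}}-\sum_jH_{ji}\mathbf 1_{\{j\}}$, $i\notin J$, lie in $\mathcal M_q\cap\ker B$ and satisfy $\|c^i\|^2\le q$. Each $v\in\ker B$ equals $\sum_{i\notin J}v_ic^i$. Hence $\|Av\|\le\sqrt{qL}\|v\|_1\le\sqrt{qnL}\|v\|$. □

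### 2.2 MRIP for Gaussian matrices

Let $d$ be the largest group size. We may assume $S\le N$ and $s\le Sd$. Put
$$m_0:=S\ln\frac{eN}{S}+s\ln\frac{eSd}{s}.$$
The next estimate is the standard counting argument (compare [4]).

**Proposition 2.1.** *Let the rows of $A$ be independent $\mathcal N(0,\Sigma/m)$ vectors, with $m\ge216\,(tm_0+\ln(2/\beta))$. With probability at least $1-\beta$,*
$$\tfrac56\|\Sigma^{1/2}v\|\le\|Av\|\le\tfrac76\|\Sigma^{1/2}v\|\qquad\text{for all }v\in\mathcal M_t.$$

*Proof.* Write $A=A_0\Sigma^{1/2}$, where $A_0$ has independent $\mathcal N(0,1/m)$ entries. There are at most $e^{tm_0}$ supports in $\mathcal M_t$. On a fixed subspace of dimension at most $ts$, the singular values of $A_0$ are within $(\sqrt{ts}+u)/\sqrt m$ of $1$, except with probability $2e^{-u^2/2}$ [9]. Take $u^2=2tm_0+2\ln(2/\beta)$, and use $s\le m_0$ and a union bound. □

## 3 List Thresholding Pursuit

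A support chosen without regard to $\mathcal C$ can be arbitrarily poor.

**Example 3.1.** Take one group, $n=3$, $s=2$, $A=I$, $0<a<1/2$ and
$$\mathcal C=\{x\ge0:x_1+x_2+x_3=1,\ x_2+ax_3\ge a\}.$$
Let the true signal be $\bar x=(1-a,a,0)$ and let $b=(1-a,0,a)$. With unit stepsize, MixHTP always selects $\{1,3\}$. The only feasible point on this support is $(0,0,1)$. The error exceeds $1$, while the noise has norm $\sqrt2a$.

### 3.1 The list thresholding operator

Let $W=\binom IE$, where the $g$-th row of $E\in\mathbb R^{N\times n}$ is supported on $\mathcal G_g$, and all entries of $E$ have magnitude at most $\Lambda$, with $\Lambda\ge1$. Only Section 5.1 uses $E\ne0$. Elsewhere $\|Wv\|=\|v\|$ and $\Lambda=1$. The set $\Gamma$ below consists of coordinates that are exempt from the budgets.

**Theorem 3.1 (List thresholding).** *Let $Y\subseteq\mathbb R^n$ be an affine subspace of dimension at most $p$, let $\Gamma\subseteq[n]$, and let $0<\eta\le1$. In time $(2n\Lambda/\eta)^{O(q)}$ one can compute a list $\mathcal L(Y,\Gamma,\mathcal K)$ of at most $(2n\Lambda/\eta)^{O(q)}$ admissible sets with the following property. For every $y\in Y$ and every $x\in\mathcal K$ with $\operatorname{supp}(x)\setminus\Gamma$ admissible, there are a listed set $T$ and $x'\in\mathcal K$ such that*
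$$\operatorname{supp}(x')\subseteq\Gamma\cup T,\qquad Bx'=Bx,\qquad\|W(x'-y)\|\le(1+\eta)\|W(x-y)\|. \tag{3}$$

*Proof.* Put $Q:=\lceil(4p+6)\Lambda n/\eta\rceil$. Steps 1–3 construct the list, and Steps 4–5 prove (3).

*Step 1: tables.* Fix a set $J$, possibly empty, that indexes linearly independent columns of $B$. Let $\bar J$ index all columns in their span. For $i\in\bar J$ write $B_i=\sum_{j\in J}H_{ji}B_j$, and put $H_{ji}=0$ for $i\notin\bar J$.

A *parameter* is a tuple $\pi=(y,\tau_0,(\tau_j)_{j\in J})$ with $y\in Y$ and all $\tau$'s positive. For $i\in\bar J$ define
$$o_i:=\begin{cases}y_i,&|y_i|>2\tau_0,\\0,&\text{otherwise},\end{cases}\qquad r_i:=\min\Big\{\tau_0,\ \min_{j:H_{ji}\ne0}\frac{\tau_j}{|H_{ji}|}\Big\}.$$
For $i\notin\bar J$ put $o_i=r_i=0$. In all cases
$$r_i\le\tau_0,\qquad|H_{ji}|r_i\le\tau_j. \tag{4}$$
For integers $|k|\le3Q$ let $\xi_{ik}:=o_i+kr_i/Q$. Call the pair $(i,k)$ *allowed* if

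- $|\xi_{ik}-y_i|\le2\tau_0$;
- $\xi_{ik}\ge0$ when $i\in\mathcal I$;
- $|\xi_{ik}|\ge\tau_i/2$ when $i\in J$.

To an allowed pair attach the integer vectors
$$\psi_{ik}:=\big(\lfloor kH_{ji}r_i/\tau_j\rfloor\big)_{j\in J},\qquad w_{ik}:=\big\lfloor Q(\xi_{ik}-y_i)W_i/\tau_0\big\rfloor,$$
with floors taken entrywise. Their entries are bounded in magnitude by $3Q$ and $2\Lambda Q+1$, respectively. The *table* of $(J,\pi)$ records which pairs are allowed, which have $\xi_{ik}=0$, and these integer vectors.

*Step 2: dynamic programming.* A *selection* consists of allowed pairs $(i,k_i)$, one for each $i\in[n]$, such that the set $\{i\notin\Gamma:\xi_{ik_i}\ne0\}$ is admissible. Its *signature* is $\sum_i\psi_{ik_i}$, and its *cost* is $\|\sum_iw_{ik_i}\|$. These notions depend only on the table.

For each attainable signature, find a selection of least cost and put its admissible set on the list. To do so, scan the coordinates group by group. The state holds the two budget counters, a flag for the current group, the partial signature, and the partial sum in the current group's row of $E$. The value is the sum of squares of the completed entries of $\sum_iw_{ik_i}$. There are $Q^{O(q)}$ states and transitions.

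*Step 3: there are few tables.* For fixed $J$, the pair $(o_i,r_i)$ is one of $O(q)$ pairs of affine functions of $\pi$, and comparisons between affine functions decide which. After multiplication by $\tau_j$ or $\tau_0$, every remaining table entry is decided by $O(\Lambda Q)$ further affine comparisons. Thus the table is determined by the signs of $M=Q^{O(1)}$ affine functions on a space of dimension at most $2p+1$.

These functions have at most $(2M+1)^{2p+1}$ sign patterns in $\{-,0,+\}^M$. We enumerate the patterns, each with a sample parameter, by adding one function at a time and testing each extension by linear programming. Run Step 2 for every $J$ and every resulting table. Also list all admissible sets of the form $\operatorname{supp}(y)\setminus\Gamma$ with $y\in Y$, which are enumerated in the same way. The total size and time are $Q^{O(q)}$.

*Step 4: rounding.* Fix $x$ and $y$. The case $x=y$ is covered by the sets added last. Otherwise put
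$$\tau_0:=\|W(x-y)\|\ge\|x-y\|_\infty,\qquad\tau_i:=\min\{|x_i|,\tau_0\}\quad(i\in[n]).$$
Let $J$ index a maximum-volume basis of the family $(\tau_iB_i)_{i\in\operatorname{supp}(x)}$, and consider the table of $J$ and $(y,\tau_0,(\tau_j)_{j\in J})$. We have $\operatorname{supp}(x)\subseteq\bar J$. Cramer's rule gives $|H_{ji}|\tau_i\le\tau_j$, and so $\tau_i\le r_i$.

If $|y_i|>2\tau_0$, then $x_i$ has the sign of $y_i$, $\tau_i=\tau_0$, and $|x_i-o_i|\le\tau_i$. Otherwise $o_i=0$ and $|x_i|\le3\tau_0$. In both cases $|x_i-o_i|\le3\tau_i\le3r_i$.

If $x_i=0$, let $k_i=0$. Otherwise obtain $k_i$ by rounding $Q(x_i-o_i)/r_i$ toward zero. Put $\xi_i:=\xi_{ik_i}$. Then $\xi_i$ lies between $o_i$ and $x_i$, $|\xi_i-x_i|\le r_i/Q$, and $\operatorname{supp}(\xi)\subseteq\operatorname{supp}(x)$. For $j\in J$ we also have $|x_j|\ge\tau_j=r_j$. Hence every pair $(i,k_i)$ is allowed, and these pairs form a selection.

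*Step 5: exact repair.* Let $(k'_i)$ be the selection with the same signature found in Step 2. Put $\xi'_i:=\xi_{ik'_i}$, evaluated at the parameter of Step 4. Equality of signatures gives $|(H(\xi-\xi'))_j|\le n\tau_j/Q$. By (4), also $|(H(x-\xi))_j|\le n\tau_j/Q$. So $c:=H(x-\xi')$ satisfies
$$|c_j|\le2n\tau_j/Q\le\tau_j/3.$$
Define $x':=\xi'+\sum_{j\in J}c_j\mathbf 1_{\{j\}}$. Since $|\xi'_j|\ge\tau_j/2$ on $J$, the vectors $x'$ and $\xi'$ have the same signs and support. Both $x$ and $\xi'$ are supported in $\bar J$, so $B(x-\xi')=\sum_jc_jB_j$. That is, $Bx'=Bx$.

Each column of $W$ has at most two nonzero entries. Thus $\|Wv\|\le2\Lambda\|v\|_1$. For the same reason, $\tau_0/Q$ times the cost of $(k_i)$ is within $2n\tau_0/Q$ of $\|W(\xi-y)\|$, and likewise for $(k'_i)$ and $\xi'$. Since $(k'_i)$ has least cost,
$$\|W(x'-y)\|\le\|W(\xi-y)\|+\frac{(4+4p\Lambda)n\tau_0}{Q}\le\tau_0+\frac{(4p+6)\Lambda n\tau_0}{Q}\le(1+\eta)\tau_0.\qquad\square$$

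### 3.2 The algorithm

Fix $0<\varepsilon\le1$ and put
$$\theta:=\frac{\varepsilon}{32\kappa},\qquad\eta:=\frac{\theta}{6qn},\qquad t:=\Big\lceil\frac{2q}{\theta}\ln\frac{2q^2}{\theta}\Big\rceil. \tag{5}$$
We make the following assumption. The order $t$ does not depend on $n$, $s$ or $S$.

**(H)** $A$ satisfies the $t$-MRIP on $\ker B$, with known constants $\mu$ and $L$.

For a lifted vector $u=(x,\lambda)\in\mathbb R^n\times\mathbb R$ write
$$\hat Au:=Ax-\lambda b,\qquad\hat Bu:=(Bx,\lambda)\in\mathbb R^q,\qquad\operatorname{supp}(u):=\operatorname{supp}(x).$$
Let $V_\Gamma$ be the space of lifted vectors supported in $\Gamma$. Let $V_\Gamma^\circ$ consist of those $u\in V_\Gamma$ that minimize $\|\hat Au\|$ over $V_\Gamma$ for their value of $\hat Bu$. Equivalently, $\hat Au\perp Av$ for all $v\in\ker B$ supported in $\Gamma$. So $V_\Gamma^\circ$ is a subspace, and $\hat BV_\Gamma^\circ=\hat BV_\Gamma$.

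If $\Gamma$ is a union of at most $t$ admissible sets, (H) makes $\hat B$ injective on $V_\Gamma^\circ$. The gradient steps
$$Y_\Gamma:=\{z-L^{-1}\Pi A^\top(Az-b):(z,1)\in V_\Gamma^\circ\}$$
then form an affine space of dimension at most $p$.

For admissible $T$, let $\mathcal U_T$ be a basis of $V_T^\circ$ whose images under $\hat A$ are pairwise orthogonal, with zero images permitted. It has at most $q$ elements. We compute it from $(A,b,B,T)$ alone, by Gaussian elimination and Gram–Schmidt without normalization.

Assumption (H) says nothing about the cost of changing $Bx$. The algorithm estimates this cost with a *frame*: lifted vectors $u^1,\dots,u^q$ with admissible supports such that the $\hat Bu^j$ form a basis of $\mathbb R^q$. Let $\gamma(u)$ be the coordinates of $\hat Bu$ in this basis, and put
$$\omega_j:=\|\hat Au^j\|,\qquad\nu(u):=\Big(\sum_j\omega_j^2\gamma_j(u)^2\Big)^{1/2}.$$
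The seminorm $\nu(u)$ depends only on $\hat Bu$. For $\Gamma$ containing the supports of the frame, define a positive semidefinite matrix $G_\Gamma$ by
$$\gamma^\top G_\Gamma\gamma:=\min\{\|\hat Au\|^2:u\in V_\Gamma,\ \gamma(u)=\gamma\}+\frac\theta{q^2}\sum_j\omega_j^2\gamma_j^2. \tag{6}$$
The rows and columns with $\omega_j=0$ vanish. They are omitted from determinants, and an empty determinant equals $1$.

**Algorithm 1: List Thresholding Pursuit**

1. Start with the frame formed by $(0,1)$ and the vectors $(\mathbf 1_{\{i\}},0)$, where $i$ runs over a column basis of $B$.
2. Let $\Gamma$ be the union of the supports of the frame.
3. *(Growth.)* While some $T\in\mathcal L(Y_\Gamma,\Gamma,\mathbb R^n)$ has $\det G_{\Gamma\cup T}<(1-\theta)\det G_\Gamma$, replace $\Gamma$ by $\Gamma\cup T$.
4. *(Exchange.)* Compute $\mathcal L:=\mathcal L(Y_\Gamma,\emptyset,\mathcal K)$. If $\omega_j|\gamma_j(u)|>2\|\hat Au\|$ for some $T\in\mathcal L$, $u\in\mathcal U_T$ and $j$, replace $u^j$ by $u$ and go to line 2.
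5. *(Pursuit.)* Solve the pursuit on each $T\in\mathcal L$ and return the best solution $\hat x$.

**Lemma 3.1.** *Under (H), every set $\Gamma$ in Algorithm 1 is a union of at most $t-1$ admissible sets. The algorithm terminates, and its running time is $(2n\kappa/\varepsilon)^{O(q)}$.*

*Proof.* Fix a frame. We have $G_\Gamma\succeq\theta q^{-2}\operatorname{diag}(\omega_j^2)$, and $(G_\Gamma)_{jj}\le2\omega_j^2$ because $u^j\in V_\Gamma$. By Hadamard's inequality, $\det G_\Gamma$ varies by a factor of at most $(2q^2/\theta)^q$. Hence line 3 adds at most $t/2$ sets, and $q+t/2\le t-1$.

An exchange has $\gamma_j(u)\ne0$, so it produces a frame. It never removes a vector with $\omega_j=0$. Therefore at most $q$ exchanges insert a vector with $\hat Au=0$. Every other exchange more than doubles
$$\Phi:=\big|\det(\hat Bu^1,\dots,\hat Bu^q)\big|\Big/\prod_{j:\,\omega_j>0}\omega_j.$$
Each frame vector is an initial one or belongs to some $\mathcal U_T$. So only finitely many frames can occur, and the algorithm terminates. For rational data these vectors have polynomial encoding length. Thus $|\log\Phi|$, and hence the number of exchanges, is polynomially bounded. Theorem 3.1 bounds the remaining work. □

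## 4 Convergence Analysis

The main theorem rests on three lemmas. The first concerns a single thresholding step.

**Lemma 4.1 (Thresholding).** *Assume the hypotheses of Lemma 2.1, and let $\theta=6qn\eta$ with $0<\eta\le1$. Put $y:=z-L^{-1}\Pi A^\top(Az-b)$. Suppose that $x-z$ and $x'-z$ lie in $\mathcal M_t\cap\mathcal V$ and that $\|x'-y\|\le(1+\eta)\|x-y\|$. Then, with $D:=\|A(x-z)\|^2$,*
$$f(x')\le f(x)+(\kappa-1)D+\theta\,(\kappa D+f(z)). \tag{7}$$

*Proof.* Let $h:=\Pi A^\top(Az-b)$ and
$$U(w):=f(z)+2\langle h,w-z\rangle+L\|w-z\|^2=f(z)-\|h\|^2/L+L\|w-y\|^2.$$
If $w-z\in\mathcal V$, then $U(w)-f(w)=L\|w-z\|^2-\|A(w-z)\|^2$. Therefore
$$f(x')\le U(x')\le U(x)+3\eta L\|x-y\|^2,\qquad U(x)\le f(x)+(\kappa-1)D.$$
Finally, Lemma 2.1 gives
$$L\|x-y\|^2\le2L\|x-z\|^2+2\|h\|^2/L\le2\kappa D+2qnf(z).\qquad\square$$

In the next two lemmas we assume (H). The frame, $\Gamma$ and $\mathcal L$ are those at termination.

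**Lemma 4.2 (Growth).** *Let $x\in\mathcal M$, and let $(z,1)\in V_\Gamma^\circ$ satisfy $Bz=Bx$. Put $D:=\|A(x-z)\|^2$ and $\nu:=\nu((x,1))$. Then*
$$\tfrac12f(z)+\big(1-\tfrac\varepsilon4\big)D\le f(x)+\frac{\theta\nu^2}{4q^2}. \tag{8}$$

*Proof.* Put $\alpha:=4\theta$, $x_\alpha:=z+\alpha(x-z)$ and $c:=\langle Az-b,A(x-z)\rangle$. The set $\operatorname{supp}(x_\alpha)\setminus\Gamma$ is admissible. Apply Theorem 3.1 to $x_\alpha$ and the gradient step from $z$. We get $T\in\mathcal L(Y_\Gamma,\Gamma,\mathbb R^n)$ and $x''$ supported in $\Gamma\cup T$ with $Bx''=Bx$.

By Lemma 3.1, both $x_\alpha-z$ and $x''-z$ lie in $\mathcal M_t\cap\ker B$. Since $f(x_\alpha)=f(z)+2\alpha c+\alpha^2D$, inequality (7) yields
$$f(x'')\le(1+\theta)f(z)+2\alpha c+2\kappa\alpha^2D. \tag{9}$$

We have $G_{\Gamma\cup T}\preceq G_\Gamma$, and line 3 has stopped. After the zero rows and columns are removed, the eigenvalues of $G_\Gamma^{-1}G_{\Gamma\cup T}$ therefore lie in $(0,1]$ and have product at least $1-\theta$. Hence $G_{\Gamma\cup T}\succeq(1-\theta)G_\Gamma$. Evaluating (6) at $\gamma((x,1))$ gives
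$$f(x'')\ge(1-\theta)f(z)-\theta^2\nu^2/q^2.$$
Combine this with (9) and divide by $\alpha$. Since $8\theta\kappa=\varepsilon/4$, we obtain
$$-2c\le\tfrac12f(z)+\frac{\theta\nu^2}{4q^2}+\tfrac\varepsilon4D.$$
Now (8) follows from $f(x)=f(z)+2c+D$. □

**Lemma 4.3 (Exchange).** *If $T\in\mathcal L$ and $u\in V_T$, then $\nu(u)\le2q\|\hat Au\|$.*

*Proof.* Replace $u$ by the element of $V_T^\circ$ with the same value of $\hat Bu$. This preserves $\nu(u)$ and does not increase $\|\hat Au\|$. Write $u=\sum_la_lu_l$ with $u_l\in\mathcal U_T$. No exchange is available, so $\nu(u_l)\le2\sqrt q\|\hat Au_l\|$. By orthogonality and Cauchy–Schwarz,
$$\nu(u)\le2\sqrt q\sum_l|a_l|\,\|\hat Au_l\|\le2q\|\hat Au\|.\qquad\square$$

**Theorem 4.1 (Global approximation).** *Suppose that $A$ satisfies the $t$-MRIP on $\ker B$, where $t=O\big(\frac{q\kappa}{\varepsilon}\ln\frac{2q\kappa}{\varepsilon}\big)$ is given by (5). In time $(2n\kappa/\varepsilon)^{O(q)}$, Algorithm 1 computes a list $\mathcal L$ of admissible sets, independent of $\phi$, with the following property. For every $x\in\mathcal M\cap\mathcal K$ there is $x'\in\mathcal K$, supported in a member of $\mathcal L$, such that*
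$$Bx'=Bx,\qquad f(x')\le(1+\varepsilon)\kappa f(x).$$
*In particular, $\hat x\in\mathcal M\cap\mathcal K$ and*
$$f(\hat x)+\phi(B\hat x)\le\inf_{x\in\mathcal M\cap\mathcal K}\big\{(1+\varepsilon)\kappa f(x)+\phi(Bx)\big\}.$$

*Proof.* Fix $x\in\mathcal M\cap\mathcal K$. Since $V_\Gamma$ contains the frame, there is $(z,1)\in V_\Gamma^\circ$ with $Bz=Bx$. Let $f_*$ denote the right side of (8). Then
$$f(z)\le2f_*,\qquad D\le(1+\varepsilon/3)f_*.$$
Apply Theorem 3.1, with no exempt coordinates, to $x$ and the gradient step from $z$. It gives $x'\in\mathcal K$ supported in a member of $\mathcal L$, with $Bx'=Bx$. By (7),
$$f(x')\le\Big[1+(\kappa-1)\big(1+\tfrac\varepsilon3\big)+\tfrac{10}3\theta\kappa\Big]f_*\le\big(1+\tfrac\varepsilon3\big)\kappa f_*. \tag{10}$$
Because $Bx'=Bx$, we have $\nu((x,1))=\nu((x',1))$. Lemma 4.3 and (10) now give
$$f_*\le f(x)+\theta f(x')\le f(x)+\tfrac{\varepsilon}{24}f_*.$$
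Hence $f_*\le(1+\varepsilon/23)f(x)$, and (10) yields $f(x')\le(1+\varepsilon)\kappa f(x)$. The last assertion follows from line 5, and the running time from Lemma 3.1. □

For the rest of this section, $\phi$ is the indicator of $\mathcal D$, $\mathcal C=\{x\in\mathcal K:Bx\in\mathcal D\}$, and $b=A\bar x+\zeta$ with $\bar x\in\mathcal M\cap\mathcal C$.

**Corollary 4.1 (Stable recovery).** *Under (H) with $\varepsilon=1$, we have $\hat x\in\mathcal M\cap\mathcal C$ and*
$$\|A(\hat x-\bar x)\|\le(1+\sqrt{2\kappa})\|\zeta\|.$$
*If $\mathcal D$ is a single point, or if the same MRIP bounds hold on $\mathbb R^n$, then $\|\hat x-\bar x\|\le\mu^{-1/2}(1+\sqrt{2\kappa})\|\zeta\|$.*

*Proof.* Theorem 4.1 gives $\hat x\in\mathcal C$ and $f(\hat x)\le2\kappa\|\zeta\|^2$. Use the triangle inequality, and then the MRIP for $\hat x-\bar x\in\mathcal M_2$. □

We may append rows to $B$ and let $\phi$ ignore them. This removes bad directions of $A$ from the hypothesis.

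**Corollary 4.2 (Outlying eigenvalues).** *Let $A$ be Gaussian as in Proposition 2.1. Suppose that $\Sigma$ is known and has all but $r$ of its eigenvalues in $[\mu_0,L_0]$, where $\mu_0>0$. Append the $r$ remaining eigenvectors to $B$ and take $\varepsilon=1$. There is a constant $C_0$, depending only on $p$, $r$ and $L_0/\mu_0$, such that if $m\ge C_0(m_0+\ln(2/\beta))$, then with probability at least $1-\beta$, for all $\bar x$ and $\zeta$,*
$$\hat x\in\mathcal M\cap\mathcal C,\qquad\|\Sigma^{1/2}(\hat x-\bar x)\|\le\tfrac65\big(1+2\sqrt{L_0/\mu_0}\big)\|\zeta\|.$$

*Proof.* Proposition 2.1 gives (H) with $\kappa=\frac{49}{25}L_0/\mu_0$. Apply Corollary 4.1, and then Proposition 2.1 to $\hat x-\bar x$. □

**Remark 4.1.** Designs with a few outlying eigenvalues were studied in [15], where the sample size is near-optimal for constant sparsity. Corollary 4.2 allows any sparsity and enforces all constraints. In return, it treats $r$ as fixed and does not average out random noise.

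For $\kappa<2$, a simpler iteration needs only the $2$-MRIP. Given Theorem 3.1, its analysis follows Blumensath [7].

**Theorem 4.2 (Linear convergence).** *Suppose that $A$ satisfies the $2$-MRIP on $\mathbb R^n$ with $\kappa<2$. Put $\rho:=\sqrt{\kappa/2}$, $\eta:=(2-\kappa)/(36qn)$ and $x^0:=0$. Let $x^{k+1}$ be the best pursuit solution over $\mathcal L(\{x^k-L^{-1}A^\top(Ax^k-b)\},\emptyset,\mathcal K)$. Then, for $k\ge1$, we have $x^k\in\mathcal M\cap\mathcal C$ and*
$$\|x^k-\bar x\|\le\frac1{\sqrt\mu}\Big(\rho^k\|b\|+\frac{2\|\zeta\|}{1-\rho}\Big).$$

*Proof.* Put $a_k:=\|Ax^k-b\|$. The substitute for $\bar x$ given by Theorem 3.1 lies in $\mathcal C$, so $x^{k+1}$ does too. Apply (7) with $x=\bar x$, $z=x^k$ and $\theta=(2-\kappa)/6$. Both $D$ and $f(z)$ are at most $(a_k+\|\zeta\|)^2$, and $\kappa-1+\theta(\kappa+1)\le\rho^2$. Hence $a_{k+1}\le\|\zeta\|+\rho(a_k+\|\zeta\|)$. Iterate, and use $\sqrt\mu\|x^k-\bar x\|\le a_k+\|\zeta\|$. □

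**Remark 4.2.** Let $\delta_k$ and $\Delta_k$ be the usual and group restricted isometry constants. Theorem 4.2 applies whenever $\min(\delta_{2s},\Delta_{2S})<1/3$. For unit stepsize, [14, Theorem 4.1] assumes $\max(\delta_{3s},\Delta_{3S})<1/3$ and retains the infeasibility term.

## 5 Application and Lower Bounds

### 5.1 Application to sparse enhanced indexation

In the model of [14], $A$ holds the stock returns, $b$ holds the index returns, and $B$ consists of the budget row and the mean-return row. Append any $r$ rows of factor exposures to $B$. Theorem 4.1 then needs $A$ to be well conditioned only on sparse, zero-cost, factor-neutral portfolios.

For an exact factor model, the ratio can be brought arbitrarily close to $1$. Let
$$\Sigma=\operatorname{diag}(\sigma)^2+E^\top E+F^\top F.$$
Here $\sigma_i>0$ are the specific risks, $E$ has one factor per industry as in Section 3.1, and $F\in\mathbb R^{r\times n}$ is arbitrary. Given index weights $x^{\mathrm I}$ and mean returns $a$, consider
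$$\min\ (x-x^{\mathrm I})^\top\Sigma(x-x^{\mathrm I})\quad\text{s.t. }x\in\mathcal M,\ x\ge0,\ \mathbf 1^\top x=1,\ a^\top x\ge\alpha^*. \tag{11}$$
The case $x^{\mathrm I}=0$ is the cardinality-constrained Markowitz problem.

**Corollary 5.1.** *Let $\Lambda:=\max\{1,\max_{g,i}|E_{gi}|/\sigma_i\}$. In time $(2n\Lambda/\varepsilon)^{O(r+1)}$ one can compute a single list that, for every feasible target $\alpha^*$, contains a set supporting an exactly feasible $(1+\varepsilon)$-approximate solution of (11). For fixed $r$ and polynomially bounded $\Lambda$, this is a fully polynomial approximation scheme.*

*Proof.* Rescale $x_i$ by $\sigma_i$, which preserves supports and signs. In the rescaled data the objective is $\|W(x-x^{\mathrm I})\|^2+\|F(x-x^{\mathrm I})\|^2$. Let the rows of $B$ span the two constraint rows and the rows of $F$. Apply Theorem 3.1 with $Y=\{x^{\mathrm I}\}$, $\Gamma=\emptyset$ and $\eta=\varepsilon/3$. □

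### 5.2 Lower bounds

Let $P$ be the normalized adjacency matrix of a regular graph, and let $s\ge2$. The Small-Set Expansion Hypothesis [22] implies that, for every $\beta>0$, it is NP-hard to distinguish between the following cases:

- (Yes) $\mathbf 1_T^\top P\mathbf 1_T\ge(1-\beta)s$ for some $T$ of size $s$;
- (No) $\mathbf 1_T^\top P\mathbf 1_T\le\beta s$ for every $T$ of size $s$.

Lin, Mirrokni and Woodruff [19] used a version of this hypothesis to bound the sparsity overhead of unconstrained least squares. Here it determines the approximation ratio.

**Proposition 5.1.** *Assume the Small-Set Expansion Hypothesis, and let $\kappa>1$ be rational. It is NP-hard to approximate (1) within any fixed factor below $\kappa$. This holds even with one group, $b=0$, $I\preceq A^\top A\preceq\kappa I$, and $\mathcal C$ the simplex.*

*Proof.* Put
$$M:=\kappa I-(\kappa-1)P^2=I+(\kappa-1)\sum_{i<j}(P^2)_{ij}(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})^\top.$$
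Then $I\preceq M\preceq\kappa I$. A positive rational $k/l$ is a short sum of rational squares, by the binary expansion of $kl$. So we can construct a rational $A$ with $A^\top A=M$.

In the Yes case, Cauchy–Schwarz gives $\|P\mathbf 1_T\|^2\ge(1-2\beta)s$. Hence $f(\mathbf 1_T/s)\le(1+2\beta\kappa)/s$.

In the No case, fix $T$ of size $s$. The vector $P\mathbf 1_T$ lies in $[0,1]^n$ and has sum $s$, so it is a convex combination of indicators of $s$-sets. Thus, for some $s$-set $U$,
$$\|P\mathbf 1_T\|^2\le\mathbf 1_U^\top P\mathbf 1_T\le\mathbf 1_{U\cup T}^\top P\mathbf 1_{U\cup T}\le6\beta s.$$
The last inequality holds because a random $s$-subset of $U\cup T$ contains any given pair with probability at least $1/6$.

By convexity, $(\kappa-(\kappa-1)\lambda)^{-1}\le\kappa^{-1}+\lambda$ on $[0,1]$. Hence $(M_{TT})^{-1}\preceq\kappa^{-1}I+(P^2)_{TT}$. Every feasible $x$ supported in $T$ therefore satisfies
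$$1=(\mathbf 1^\top x)^2\le f(x)\,\mathbf 1^\top(M_{TT})^{-1}\mathbf 1\le f(x)\,s\,(\kappa^{-1}+6\beta).$$
The ratio between the two bounds tends to $\kappa$ as $\beta\to0$. □

The remaining limits follow from standard encodings (compare [16]).

**Proposition 5.2.** *The following assertions hold already for $A=I$, $b=0$ and one group.*

(i) *For $p=2$, solving (2) exactly is NP-hard.*

(ii) *For $p=2$, feasibility becomes NP-hard if the bounds $x_i\le1$ are added.*

(iii) *Under the Exponential Time Hypothesis, feasibility cannot be decided in time $n^{o(p)}$.*

*Proof.* It is NP-complete to decide whether some $s$ of the integers $a_1,\dots,a_n$ sum to $c$. Impose $\mathbf 1^\top x=s$ and $a^\top x=c$. An $s$-sparse feasible vector has $\|x\|^2\ge s$, with equality exactly when it is the indicator of such a subset. This proves (i). The bounds $x_i\le1$ force $x$ to be an indicator, which proves (ii).

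For (iii), $k$-SUM asks for one integer from each of $k$ lists, with total zero. The hypothesis excludes time $n^{o(k)}$ for this problem [21]. Use one variable per integer. Require the variables of each list to sum to $1$, require $a^\top x=0$, and take $s=k$. Feasible points correspond exactly to solutions, and $p=k+1$. □

## 6 Conclusions

For a fixed number of linear constraints, mix sparse least squares can be approximated within $(1+\varepsilon)\kappa$ in polynomial time, with both budgets and all constraints met exactly. Isometry is needed only on the kernel of the constraints. Under standard complexity hypotheses, the factor $\kappa$ cannot be lowered and the exponent must grow linearly with $p$.

The results are theoretical. The polynomial has high degree, and we have not tested the algorithm numerically. Constraints that depend nonlinearly on many coordinates, such as the two norm balls in the simulations of [14], are not covered.
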